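# Unconditionally Stable and Convergent Multi-Moment Matching for Stable Analytic Systems on Compact Operating Regions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multi-moment matching reduces a nonlinear system by lifting it to quadratic-bilinear form and projecting onto Krylov subspaces. The resulting models can be unstable. We show that a different lifting makes the method both stable and convergent. Consider a single-input single-output control-affine system that is analytic on a convex domain and has an equilibrium with Hurwitz Jacobian. Let $\mathcal K$ be any compact subset of its domain of attraction. We construct a quadratic descriptor system that reproduces all trajectories in $\mathcal K$ exactly and all of whose Galerkin projections are globally input-to-state stable. The projections are also quasi-optimal for inputs of bounded energy that keep the state in $\mathcal K$. The lifting has countably many algebraic variables, but matching finitely many transfer functions involves only finitely many of them. The moment matching models converge for every square integrable input $u$ such that the inputs $su$, $0\le s\le1$, keep the state in $\mathcal K$. The Volterra series need not converge. For networks of strictly passive elements with entire characteristics, such as the diode RC ladder, we prove an error bound on finite time intervals that is uniform over all inputs of prescribed energy. For fixed element types and bounded coupling matrices, this bound does not depend on the size of the network.

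## 1 Introduction

The object of this paper is the single-input single-output system

$$\dot\xi=f(\xi)+g(\xi)u,\qquad y=h(\xi),\qquad \xi(0)=0,\tag{1.1}$$

with $\xi(t)\in\mathbb R^n$. A common way to reduce it begins with a *lifting*: auxiliary variables are added until the equations take the quadratic-bilinear descriptor form

$$E\dot z=Az+Nzu+H(z\otimes z)+Bu,\qquad y=Cz.\tag{1.2}$$

Galerkin projection onto the range of a matrix $U$ with $r$ columns then gives a system of the same form, with

$$\hat E=U^*EU,\quad \hat A=U^*AU,\quad \hat N=U^*NU,\quad \hat H=U^*H(U\otimes U),\quad \hat B=U^*B,\quad \hat C=CU.\tag{1.3}$$

The cost of simulating this model depends on $r$ alone.

Gu (2011) chose $U$ so that moments of the first multivariate transfer functions are matched. Two-sided and structured versions are due to Benner and Breiten (2015) and Benner, Gugercin and Werner (2023). Using the regular form of Ahmad, Benner and Jaimoukha (2016), Asif et al. (2019) matched higher-order moments of three transfer functions at the points $(\sigma,2\sigma,3\sigma)$, with algorithms that end in the projection (1.3). They observed that the third transfer function improves the accuracy. They also reported that one of the competing models of the FitzHugh–Nagumo system loses stability above order 16. This raises two questions. Can the reduced models be guaranteed to be stable? Do they converge when the hierarchy is continued beyond three transfer functions?

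For linear systems, stability is ensured by projecting a dissipative realization (Odabasioglu, Celik and Pileggi, 1998; see also Prajna, 2003). Quadratic systems with a dissipative linear part and an energy-preserving quadratic term are likewise globally stable (Goyal, Pontes Duff and Benner, 2023; Pontes Duff, Goyal and Benner, 2024), and Goyal and Benner (2022) fit embeddings of this type to data. The difficulty is to bring a given system into such a form exactly. The closest results are the following.

- Cai and Pogudin (2023) construct liftings of polynomial systems that preserve local stability at equilibria. Cai and Zardini (2026) optimize the associated certificates. Both concern the lifted system, not its projections.
- Sharma, Draxl Giannoni and Kramer (2025) obtain energy-conserving reduced models of conservative wave equations, using block-diagonal bases and assuming that their lifting closes.
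- Torres de Lizaur (2022) embeds polynomial flows on spheres into energy-conserving quadratic systems, without inputs or dissipation.
- Kramer and Willcox (2018) project liftings that contain algebraic variables.
- Redmann (2026) proves error bounds for balanced truncation of quadratic-bilinear systems, under a convergence condition on a series expansion of the solution.

We answer both questions positively for analytic systems, on any compact subset $\mathcal K$ of the domain of attraction of an equilibrium with Hurwitz Jacobian. The results are as follows.

1. Every such system has a lifting, exact on $\mathcal K$, with a dissipative linear part and an energy-preserving quadratic term (Theorem 3.4).
2. Every Galerkin projection of this lifting is globally input-to-state stable, with constants independent of the basis (Theorem 4.1). It is quasi-optimal for inputs of bounded energy that keep the state in $\mathcal K$ (Theorem 4.3).
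3. The hierarchy of Asif et al., continued to all orders, converges at any single expansion point $\sigma>0$, provided the input and its smaller multiples keep the state in $\mathcal K$ (Theorem 5.2).
4. For the passive networks of Section 3.3, the convergence on a finite time interval is uniform over all inputs of prescribed energy. The rate is independent of the number of states (Theorem 5.3).

The main idea is to use the singular matrix $E$ that (1.2) allows. We realize each nonlinearity as a passive algebraic network whose lossless couplings depend linearly on the state.

Section 2 fixes the setting. Section 3 constructs the lifting, and Section 4 studies its projections. Section 5 treats moment matching and convergence. Section 6 applies the construction to two benchmark models.

## 2 Background

### 2.1 Dissipative descriptor systems

Let $\mathcal Z=\mathbb R^{n_d}\oplus\mathcal N$ be an orthogonal sum of real Hilbert spaces, with norm $\|\cdot\|$. Write $z=(x,\eta)$ and $Ez=(x,0)$. The Euclidean norm is denoted by $|\cdot|$.

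Projection uses a second, continuous inner product $\langle\cdot,\cdot\rangle$ on $\mathcal Z$. It too makes the summands orthogonal and is Euclidean on the first one. The adjoint in (1.3) refers to it. We consider systems

$$E\dot z=Az+J(x)z+Bu,\qquad y=Cx,\tag{2.1}$$

where $A$ and $J(x)$ are bounded operators and $J$ is linear in $x$. This is (1.2) with $N=0$ and $H(z\otimes\tilde z)=J(x)\tilde z$.

For constants $\kappa\ge1$, $\mu\ge0$ and a closed convex set $\mathcal X\subset\mathbb R^{n_d}$ containing $0$, we use three conditions.

- **(D1)** $\langle J(x)\tilde z,\tilde z\rangle=0$ for all $x$ and $\tilde z$.
- **(D2)** $\langle\tilde z,z\rangle^2\le\kappa^2\|\tilde z\|^2\big(\mu|x|^2-\langle Az,z\rangle\big)$ for all $\tilde z$ and $z=(x,\eta)$.
- **(D3)** $\|A\|,\|B\|,\|C\|\le\kappa$ and $\|J(x)\|\le\kappa|x|$. For $x\in\mathcal X$, the block of $A+J(x)$ mapping $\mathcal N$ to $\mathcal N$ has an inverse of norm at most $\kappa$.

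We call (2.1) *dissipative* if these conditions hold with $\mu=0$. In finite dimensions, (D2) then says that the symmetric part of $A$ is negative definite. A dissipative system may satisfy the conditions with a much smaller $\kappa$ when $\mu>0$, and we will use this for large networks. Taking $\tilde z=Ez$ in (D2) gives

$$|x|^2\le\kappa^2\big(\mu|x|^2-\langle Az,z\rangle\big).\tag{2.2}$$

For a finite-dimensional subspace $\mathcal V\subset\mathcal Z$, the reduced model (1.3) determines $\hat z(t)=(\hat x(t),\hat\eta(t))\in\mathcal V$ by

$$\langle E\dot{\hat z}-A\hat z-J(\hat x)\hat z-Bu,\;v\rangle=0\quad\text{for all }v\in\mathcal V,\qquad \hat y=C\hat x.\tag{2.3}$$

### 2.2 Multivariate transfer functions

For a dissipative system, eliminating $\eta$ from the linear part leaves a matrix with negative definite symmetric part. Hence $X(s)=(sE-A)^{-1}$ is holomorphic for $\operatorname{Re}s>0$. Put $Z_1(s_1)=X(s_1)B$ and

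$$Z_k(s_1,\dots,s_k)=X(s_k)\sum_{j=1}^{k-1}H\big(Z_{k-j}(s_{j+1}-s_j,\dots,s_k-s_j)\otimes Z_j(s_1,\dots,s_j)\big).\tag{2.4}$$

The outputs of the $Z_k$ are the regular transfer functions. For $k\le3$ they are those of Asif et al. (2019). The triangular form is

$$G_k(\omega_1,\dots,\omega_k)=Z_k(\omega_1,\omega_1+\omega_2,\dots,\omega_1+\dots+\omega_k).$$

Averaging its output over all permutations of the arguments gives the symmetric transfer function, which depends only on the response to small inputs (Rugh, 1981).

Our aim can now be stated.

**Problem 1.** Given (1.1) and a compact operating region $\mathcal K$, find a lifting that is exact on $\mathcal K$ and has two properties. All its Galerkin projections are globally stable, and the projections that match more and more moments of (2.4) converge to (1.1).

## 3 Dissipative Lifting

### 3.1 Static nonlinearities

Let $\mathcal W$ be the Banach algebra of real power series $M(a)=\sum_{\alpha\in\mathbb N_0^d}M_\alpha a^\alpha$ with $\|M\|_{\mathcal W}=\sum_\alpha\|M_\alpha\|_2<\infty$. The coefficients may be matrices. Write $\operatorname{sym}M=(M+M^T)/2$.

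A *realization* of $M\in\mathcal W^{q\times q}$ on a box $Q\subset[-1,1]^d$ is an affine family $\mathcal A(a)=\mathcal A_0+\sum_ka_k\mathcal A_k$ of bounded operators on a space $\mathbb R^q\oplus\mathcal N$ as in Section 2.1, with the following properties.

- **(R1)** $\langle\mathcal A_kz,z\rangle=0$ for $k=1,\dots,d$.
- **(R2)** $\langle\tilde z,z\rangle^2\le c\|\tilde z\|^2\langle\mathcal A_0z,z\rangle$ for some constant $c$.
- **(R3)** For $a\in Q$, the block $\mathcal A_{22}(a)$ has a uniformly bounded inverse, and the Schur complement $\mathcal A_{11}-\mathcal A_{12}\mathcal A_{22}^{-1}\mathcal A_{21}$ equals $M(a)$.

We call the component in $\mathbb R^q$ the *port*. A sum of two realizable functions is realizable: let the two realizations share the port and add their port rows.

We arrange the multi-indices in a tree. For $\alpha\ne0$, let $k(\alpha)$ be the largest $k$ with $\alpha_k>0$. The parent $\alpha^-$ is obtained by lowering that entry by one. Each node has at most $d$ children, and at most $(j+1)^d$ descendants at distance $j$.

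**Lemma 3.1.** *Let $\Delta\in\mathcal W^{q\times q}$ and $\|\Delta\|_{\mathcal W}<\tau$. Then $\tau I+\Delta$ has a realization on $[-a_0,a_0]^d$ for every $a_0<1$.*

*Proof.* Let $\phi(a)=2a/(1+a^2)$. On $[-1,1]$ we have $a=(1-\sqrt{1-\phi^2})/\phi$. This is a power series in $\phi$ whose coefficients are nonnegative and sum to one. Substituting it for each variable gives

$$\Delta(a)=\sum_\alpha\Delta_\alpha\prod_k\phi(a_k)^{\alpha_k},\qquad \sum_\alpha\|\Delta_\alpha\|_2<\tau .$$

Fix $\varrho$ with $\phi(a_0)<\varrho<1$. Let $z$ consist of the port $p_0\in\mathbb R^q$ and a pair $z_\alpha=(r_\alpha,p_\alpha)\in\mathbb R^{2q}$ for each $\alpha\neq0$. Use the norm $\|z\|^2=|p_0|^2+\sum_{\alpha\ne0}\varrho^{-2|\alpha|}|z_\alpha|^2$, and define the bounded operators

$$(\mathcal A(a)z)_0=\tau p_0+\sum_\alpha\Delta_\alpha p_\alpha,\qquad(\mathcal A(a)z)_\alpha=\begin{pmatrix}r_\alpha+a_{k(\alpha)}p_\alpha-2p_{\alpha^-}\\ p_\alpha-a_{k(\alpha)}r_\alpha\end{pmatrix}.\tag{3.1}$$

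For $\delta>0$ and $\beta\neq 0$ put $d_\beta=\frac12\|\Delta_\beta\|_2+\delta\varrho^{2|\beta|}$. Let $w_\alpha$ be the sum of the $d_\beta$ over $\alpha$ and all its descendants. These weights are bounded. Set

$$\langle z,\tilde z\rangle=p_0\cdot\tilde p_0+\sum_{\alpha\ne0}w_\alpha\,z_\alpha\cdot\tilde z_\alpha .$$

Condition (R1) is immediate. For (R2), we have

$$\langle\mathcal A_0z,z\rangle=\tau|p_0|^2+\sum_\alpha p_0\cdot\Delta_\alpha p_\alpha+\sum_{\alpha\ne0}w_\alpha\big(|r_\alpha-p_{\alpha^-}|^2+|p_\alpha|^2-|p_{\alpha^-}|^2\big).$$

All sums converge absolutely. Telescoping along the path from $0$ to each $\beta$ gives

$$\sum_{\alpha\ne0}w_\alpha\big(|p_\alpha|^2-|p_{\alpha^-}|^2\big)=\sum_{\beta\ne0}d_\beta\big(|p_\beta|^2-|p_0|^2\big).$$

Now use $p_0\cdot\Delta_\beta p_\beta\ge-\frac12\|\Delta_\beta\|_2(|p_0|^2+|p_\beta|^2)$ and $w_\beta\ge\delta\varrho^{2|\beta|}$. This yields

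$$\langle\mathcal A_0z,z\rangle\ge\Big(\tau-\sum_\beta\|\Delta_\beta\|_2-\delta\sum_{\beta\ne0}\varrho^{2|\beta|}\Big)|p_0|^2+\delta\sum_{\beta\ne0}\varrho^{2|\beta|}\big(|p_\beta|^2+|r_\beta-p_{\beta^-}|^2\big).$$

For small $\delta$, the right-hand side dominates a positive multiple of $|p_0|^2+\sum_{\beta\ne0}\varrho^{2|\beta|}|z_\beta|^2$. The Cauchy–Schwarz inequality then gives (R2).

For (R3), let $(\mathcal A(a)z)_\alpha=(\zeta_\alpha,\zeta'_\alpha)$ and write $a=a_{k(\alpha)}$. This equation is equivalent to

$$p_\alpha=\phi(a)p_{\alpha^-}+\frac{a\zeta_\alpha+\zeta'_\alpha}{1+a^2},\qquad r_\alpha=\zeta_\alpha+2p_{\alpha^-}-ap_\alpha .$$

The $j$-th power of the operator $(p_\alpha)\mapsto(\phi(a_{k(\alpha)})p_{\alpha^-})$ has norm at most $(j+1)^{d/2}(\phi(a_0)/\varrho)^j$. A Neumann series therefore inverts $\mathcal A_{22}(a)$, uniformly on the box. For zero right-hand side we get $p_\alpha=\prod_k\phi(a_k)^{\alpha_k}p_0$, so the port row equals $(\tau I+\Delta(a))p_0$. ∎

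The next lemma handles large variations of $M$, but only approximately. Its first step is a matrix version of the density of sums of squares in $\mathcal W$ (Berg, Christensen and Ressel, 1976). Its second step is a Schur complement linearization of the kind used in network synthesis (Bessmertnyĭ, 2002).

**Lemma 3.2.** *Let $M_1$ be a matrix polynomial with $\operatorname{sym}M_1\succ0$ on $[-1,1]^d$. Then $M_1$ is a limit in $\mathcal W^{q\times q}$ of functions with finite-dimensional realizations on $[-1,1]^d$.*

*Proof.* As the degree $m$ of the Bernstein basis grows, the Bernstein coefficients of a fixed polynomial approach its values on the corresponding grid uniformly. For large $m$ we therefore have a finite sum

$$M_1=\sum_\beta\ell_\beta^2\,T_\beta,\qquad \ell_\beta(a)=\prod_k(1+a_k)^{\beta_k/2}(1-a_k)^{(m-\beta_k)/2},\qquad\operatorname{sym}T_\beta\succ0 .$$

Each $\ell_\beta$ belongs to $\mathcal W$. Replacing it by a long Taylor polynomial, we approximate $M_1$ in $\mathcal W$ by $L^TTL$. Here $L$ is a matrix polynomial and $T=\operatorname{diag}(T_\beta)$.

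The recursion $a^\alpha=a_{k(\alpha)}a^{\alpha^-}$ gives $L(a)=C_1(I-Y(a))^{-1}B_1$, where $Y$ is linear in $a$ and strictly lower triangular. Consider

$$\mathcal A^\delta(a)=\delta I+\begin{pmatrix}0&0&B_1^T\\0&C_1^TTC_1&-(I-Y(a))^T\\-B_1&I-Y(a)&0\end{pmatrix},$$

with the Euclidean inner product and the first block as port. The part depending on $a$ is skew-symmetric, and the symmetric part is at least $\delta I$. Thus (R1) and (R2) hold for $\delta>0$.

For $\delta=0$, the lower right $2\times2$ block has a polynomial inverse, and the Schur complement is $L^TTL$. Inversion is continuous in a Banach algebra. So for small $\delta$ this block remains invertible over $\mathcal W$, and the Schur complement tends to $L^TTL$ in $\mathcal W$. ∎

Lemma 3.1 removes the remaining error exactly.

**Theorem 3.3.** *Let $M\in\mathcal W^{q\times q}$ satisfy $\operatorname{sym}M\succ0$ on $[-1,1]^d$. Then $M$ has a realization on $[-a_0,a_0]^d$ for every $a_0<1$.*

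*Proof.* Choose $\tau>0$ with $\operatorname{sym}M\succeq2\tau I$ on $[-1,1]^d$. Let $M_1$ be a Taylor polynomial of $M-\tau I$ at $\mathcal W$-distance less than $\tau/2$. Lemma 3.2 gives a realizable $M_2$ with $\|M_1-M_2\|_{\mathcal W}<\tau/2$. Then $M=M_2+(\tau I+\Delta)$ with $\|\Delta\|_{\mathcal W}<\tau$, and Lemma 3.1 applies. ∎

### 3.2 General stable systems

We need Oka's extension theorem (Hörmander, 1990, Section 2.7). Let $\pi:\mathbb C^n\to\mathbb C^d$ be a polynomial map whose first $n$ components are $\xi/R$, and let $\Pi=\{\xi:|\pi_j(\xi)|\le1\text{ for all }j\}$. The theorem says that every function holomorphic near $\Pi$ equals $\tilde M\circ\pi$ on $\Pi$, for some $\tilde M$ holomorphic near the closed unit polydisc. The Taylor coefficients of such an $\tilde M$ are absolutely summable.

**Theorem 3.4.** *Let $f,g,h$ be real analytic on a convex open set $\Omega\ni0$. Assume $f(0)=0$, $h(0)=0$ and that $Df(0)$ is Hurwitz. Let $\mathcal K$ be a compact subset of the domain of attraction of $0$ for $\dot\xi=f(\xi)$ in $\Omega$. Then there are a dissipative system (2.1) and an analytic injection $\xi\mapsto x(\xi)$ of $\mathcal K$ into $\mathcal X$ with the following property. Every trajectory of (1.1) in $\mathcal K$ gives a solution of (2.1) with $x=x(\xi)$ and the same input and output. The two systems have the same symmetric transfer functions.*

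*Proof.* Enlarge $\mathcal K$ so that it contains a ball around $0$. The last assertion then follows from the others.

*Step 1: a quadratic energy.* This is a matrix form of the usual converse Lyapunov construction. Write $f(\xi)=F(\xi)\xi$ with $F(\xi)=\int_0^1Df(s\xi)\,ds$. Let $\varphi_t$ be the flow of $f$, and let $\partial_t\Phi(t,\xi)=F(\varphi_t\xi)\Phi(t,\xi)$ with $\Phi(0,\xi)=I$.

Uniformly on $\mathcal K$, the matrix $F(\varphi_t\xi)$ tends to the Hurwitz matrix $Df(0)$. Hence there is a $t_*$ with $\|\Phi(t_*,\xi)\|_2\le\frac12$ on $\mathcal K$. The matrix $P(\xi)=\int_0^{t_*}\Phi^T\Phi\,dt$ is analytic and positive definite near $\mathcal K$. It satisfies

$$\Phi(s,\xi)^TP(\varphi_s\xi)\Phi(s,\xi)=\int_s^{s+t_*}\Phi(t,\xi)^T\Phi(t,\xi)\,dt .$$

Differentiating at $s=0$, and denoting derivatives along $f$ by a dot, we obtain

$$\dot P+F^TP+PF=\Phi(t_*,\xi)^T\Phi(t_*,\xi)-I\prec0\quad\text{on }\mathcal K .$$

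Put $S=P^{1/2}$, $x_1=S(\xi)\xi$ and $M_0=-(\dot S+SF)S^{-1}$. Along (1.1),

$$\dot x_1=-M_0(\xi)x_1+g_1(\xi)u,\qquad g_1=(Dx_1)\,g .$$

Moreover $S(M_0+M_0^T)S=-(\dot P+F^TP+PF)\succ0$.

*Step 2: coordinates adapted to $\mathcal K$.* Write $h(\xi)=h_1(\xi)\xi$ with $h_1$ analytic. Choose a complex neighbourhood $\mathcal O$ of $\mathcal K$ on which all functions introduced so far, and $S^{-1}$, are holomorphic. Take it so small that $\operatorname{sym}M_0\succ0$ on $\mathcal O\cap\mathbb R^n$.

Compact subsets of $\mathbb R^n$ are polynomially convex. So for each $\zeta\notin\mathcal K$ there is a polynomial whose modulus at $\zeta$ exceeds its maximum on $\mathcal K$ by as large a factor as we wish. Keep the real or the imaginary parts of its coefficients, subtract the constant term and rescale. This gives a real polynomial $p$ with $p(0)=0$ and $\max_{\mathcal K}|p|<1<|p(\zeta)|$.

Take $R>\max_{\mathcal K}|\xi|$. By compactness, finitely many such polynomials exclude every point of the closed polydisc of radius $R$ outside $\mathcal O$. Together with $\xi/R$ they form a real polynomial map $\pi$ such that

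$$\pi(0)=0,\qquad \Pi\subset\mathcal O,\qquad a_0:=\max_j\max_{\mathcal K}|\pi_j|<1 .$$

*Step 3: an accretive coefficient matrix.* Write $\psi=(\pi,h)=\Psi(\xi)\xi$. Put $x_2=\varepsilon\psi(\xi)$ and $x=(x_1,x_2)$, and introduce the algebraic variable $\nu=u$. Then

$$\begin{pmatrix}\dot x_1\\ \dot x_2\\0\end{pmatrix}=-M(\xi)\begin{pmatrix}x_1\\x_2\\ \nu\end{pmatrix}+\begin{pmatrix}0\\0\\ \gamma\end{pmatrix}u,\qquad M=\begin{pmatrix}M_0&0&-g_1\\-\varepsilon(\Psi+D\psi\,F)S^{-1}&I&-\varepsilon D\psi\,g\\0&0&\gamma\end{pmatrix}.$$

Choose first $\varepsilon>0$ small and then $\gamma$ large. Then $\operatorname{sym}M\succ0$ on the compact set $\Pi\cap\mathbb R^n$.

By Oka's theorem, $M=\tilde M\circ\pi$ on this set with $\tilde M$ in $\mathcal W$, after taking real parts of the coefficients. Add to $\tilde M$ the matrix

$$\lambda\sum_j\big(a_j-\pi_j(Ra_1,\dots,Ra_n)\big)^2I .$$

Within $[-1,1]^d$ it vanishes exactly on $\pi(\Pi\cap\mathbb R^n)$. By compactness, for large $\lambda$ the modified $\tilde M$ has $\operatorname{sym}\tilde M\succ0$ on all of $[-1,1]^d$.

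*Step 4: the lifting.* Let $\mathcal A$ realize $\tilde M$ on $[-a_0,a_0]^d$, with port $(x,\nu)$. Both $\pi(\xi)$ and $h(\xi)$ are linear functions of $x_2$. Call them $a(x)$ and $Cx$. Put $A+J(x)=-\mathcal A(a(x))$, let $B$ be $\gamma$ times the unit vector of $\nu$, and let $\mathcal X=\{x:a(x)\in[-a_0,a_0]^d\}$.

Conditions (R1) and (R2) give (D1) and (D2) with $\mu=0$. The algebraic variables are $\nu$ and the internal variables of $\mathcal A$. The block of the latter is invertible by (R3), and the remaining Schur complement is the positive last diagonal entry of $\tilde M$. This gives (D3). Finally, eliminating the internal variables with (R3) returns the equation of Step 3, which proves exactness. ∎

### 3.3 Passive networks

Large models usually consist of many small nonlinear elements. Theorem 3.3 can then be applied to each element separately. By a *passive network* we mean a system

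$$\dot x=A_0x-\sum_iD_i^TM_i(D_ix)D_ix+B_0u,\qquad y=Cx,\qquad x\in\mathbb R^n,\tag{3.2}$$

with the following properties.

- The $M_i$ come from a fixed finite list of real entire matrix functions, and $\operatorname{sym}M_i\succ0$ at all real arguments.
- $\operatorname{sym}A_0\preceq0$ and $D^TD-\operatorname{sym}A_0\succ0$, where $D$ stacks the $D_i$.

The *data* of the network are the list of functions and a common bound for the norms of $A_0$, $D$, $B_0$ and $C$. They do not include $n$.

**Lemma 3.5.** *For every $R>0$, the network (3.2) has a dissipative lifting with the same $x$ and with $B=(B_0,0)$. It is exact on $\mathcal X=\{x:|Dx|_\infty\le R/2\}$. For each $\mu>0$, conditions (D1)–(D3) hold with a $\kappa$ that depends only on $\mu$, $R$ and the data.*

*Proof.* Let $\mathcal A^i$ realize $M_i(R\,\cdot)$ on the box of radius $\frac12$. Give element $i$ its own algebraic variables $\eta_i$, and define $A+J(x)$ by

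$$\langle(A+J(x))z',\tilde z\rangle=A_0x'\cdot\tilde x-\sum_i\big\langle\mathcal A^i(D_ix/R)(D_ix',\eta'_i),\,(D_i\tilde x,\tilde\eta_i)\big\rangle ,$$

where $z'=(x',\eta')$ and $\tilde z=(\tilde x,\tilde\eta)$. Exactness and (D1) are clear. So is (D3), because the algebraic block is block diagonal and $|D_ix|\le\|D\||x|$.

Summing (R2) over $i$ with the Cauchy–Schwarz inequality gives $\langle\tilde\eta,\eta\rangle^2\le-c\|\tilde\eta\|^2\langle Az,z\rangle$. The remaining term $\tilde x\cdot x$ in (D2) is controlled by $\mu|x|^2$.

Condition (R2) also gives $|Dx|^2-x\cdot A_0x\le-c\langle Az,z\rangle$. Hence (D2) holds with $\mu=0$ as well, with a constant that may depend on $n$. ∎

## 4 Stability and Quasi-Optimality of Galerkin Projections

In this section, (2.1) is any dissipative system and $\mathcal V$ is any finite-dimensional subspace.

**Theorem 4.1.** *For every $u\in L^2_{\rm loc}$ and every $\hat x(0)\in E\mathcal V$, the reduced model (2.3) has a unique solution on $[0,\infty)$. If $\kappa$ is a constant for $\mu=0$, then*

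$$|\hat x(t)|^2\le e^{-t/\kappa^2}|\hat x(0)|^2+\kappa^4\int_0^te^{-(t-s)/\kappa^2}u(s)^2\,ds .\tag{4.1}$$

*If $Cx=\langle B,z\rangle$, the reduced model is also passive.*

*Proof.* Write $\mathcal V=\mathcal V_1\oplus\mathcal V_0$ with $\mathcal V_0=\mathcal V\cap\ker E$. The $\mathcal V_1$-component of $\hat z$ determines $\hat x$. The equations tested with $\mathcal V_0$ are therefore linear in the $\mathcal V_0$-component. By (D1) and (D2), their matrix has negative definite symmetric part for every $\hat x$.

Eliminating this component leaves a smooth control-affine differential equation on $\mathcal V_1$, where $E$ is positive definite. Testing (2.3) with $\hat z$ gives

$$\tfrac12\tfrac{d}{dt}|\hat x|^2-\langle A\hat z,\hat z\rangle=\langle B,\hat z\rangle u\le-\tfrac12\langle A\hat z,\hat z\rangle+\tfrac12\kappa^4u^2 .$$

The equality shows passivity. The inequality and (2.2) give (4.1), and hence global existence. ∎

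The same computation shows that solutions of the full system (2.1) obey (4.1).

For the error analysis, fix a pair $(\kappa,\mu)$ satisfying (D1)–(D3) and a time $T\in(0,\infty]$. We allow $T=\infty$ only if $\mu=0$, and then read $\mu T=0$. Let $\mathcal L$ denote the space of functions on $(-\infty,T)$ with

$$\|z\|_{\mathcal L}^2=\int_{-\infty}^Te^{-2\mu t}\|z(t)\|^2\,dt<\infty ,$$

whether scalar- or vector-valued. Signals given for $t\ge0$ are extended by zero. Let $\mathcal Y$ be the Hilbert space of $\mathcal Z$-valued functions with $\|z\|_{\mathcal Y}^2=\|z\|_{\mathcal L}^2+\|\dot x\|_{\mathcal L}^2<\infty$. Let $\mathcal Y_{\mathcal V}$ be its closed subspace of $\mathcal V$-valued functions.

For $z\in\mathcal Y$, the function $e^{-\mu t}x(t)$ vanishes at $-\infty$, and $\sup|x|\le e^{\mu T}\|z\|_{\mathcal Y}$. Hence $\mathcal F(z)=E\dot z-Az-J(x)z$ is a bounded quadratic map from $\mathcal Y$ to $\mathcal L$. Denoting the differential part of $e$ by $e_x$, we have

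$$\mathcal F(z_1)-\mathcal F(z_2)=\Lambda_{z_1,z_2}(z_1-z_2),\qquad\Lambda_{z_1,z_2}e=E\dot e-Ae-J(x_1)e-J(e_x)z_2 .\tag{4.2}$$

Part (a) of the next lemma adapts the weak–strong uniqueness argument of fluid mechanics (Serrin, 1963). Its point is that no bound on $z_1$ is needed.

**Lemma 4.2.** *Let $z_1,z_2\in\mathcal Y$ and $\Lambda=\Lambda_{z_1,z_2}$.*

*(a) If $e\in\mathcal Y$, $\chi\in\mathcal L$ and $\langle\Lambda e,e\rangle=\langle\chi,e\rangle$ almost everywhere, then $\sup|e_x|+\|e_x\|_{\mathcal L}\le c\|\chi\|_{\mathcal L}$. The constant depends only on $\kappa$, $\mu T$ and a bound for $\|z_2\|_{\mathcal L}$.*

*(b) If $x_1(t)\in\mathcal X$ for all $t$, then $\Lambda:\mathcal Y\to\mathcal L$ is invertible. Its inverse is bounded in terms of the same quantities and $\sup|x_1|$.*

*Proof.* (a) Put $Q=\mu|e_x|^2-\langle Ae,e\rangle$. By (D1), the term containing $x_1$ drops out. Then (D2) gives

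$$\tfrac12\tfrac d{dt}\big(e^{-2\mu t}|e_x|^2\big)+e^{-2\mu t}Q\le e^{-2\mu t}\kappa\big(\|\chi\|+\kappa|e_x|\|z_2\|\big)Q^{1/2}.$$

Therefore

$$\tfrac d{dt}\big(e^{-2\mu t}|e_x|^2\big)+e^{-2\mu t}Q\le2\kappa^2e^{-2\mu t}\|\chi\|^2+2\kappa^4\|z_2\|^2e^{-2\mu t}|e_x|^2 .$$

Since $\int\|z_2\|^2dt\le e^{2\mu T}\|z_2\|_{\mathcal L}^2$, Gronwall's lemma and (2.2) give the claim.

(b) Let $\Lambda e=\chi$. Part (a) bounds $e_x$, both uniformly and in $\mathcal L$. The algebraic rows and (D3) then bound the algebraic part of $e$ in $\mathcal L$, and the differential rows bound $\dot e_x$. Thus $\|e\|_{\mathcal Y}\le c\|\Lambda e\|_{\mathcal L}$.

Since $\mathcal X$ is convex and contains $0$, the same bound holds for $\Lambda_{sz_1,sz_2}$ with $0\le s\le1$. For $s=0$, eliminating the algebraic part leaves a stable differential equation with constant coefficients, so that operator is onto. The method of continuity finishes the proof. ∎

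Call $u\in\mathcal L$ *admissible* if $\mathcal F(z)=Bu$ has a solution $z_u\in\mathcal Y$ with $x(t)\in\mathcal X$ for all $t$. From now on, $c$ denotes constants that depend only on $\kappa$, $\mu T$ and a number $\rho>0$.

Apply Lemma 4.2 first to $\Lambda_{z_u,0}z_u=Bu$, and then to (4.2). For admissible inputs of norm at most $\rho$ we obtain

$$\|z_u\|_{\mathcal Y}\le c\|u\|_{\mathcal L},\qquad\|z_u-z_v\|_{\mathcal Y}\le c\|u-v\|_{\mathcal L}.\tag{4.3}$$

In particular, $z_u$ is unique. In the setting of Theorem 3.4, a square integrable input whose trajectory stays in $\mathcal K$ is admissible. For $T=\infty$, this follows by using (4.3) on finite intervals.

**Theorem 4.3.** *Let $u$ be admissible, with $u=0$ for $t<0$ and $\|u\|_{\mathcal L}\le\rho$. Then for every $\mathcal V$, the reduced model with $\hat x(0)=0$ satisfies*

$$\sup_{t<T}|y-\hat y|\le c\,\operatorname{dist}_{\mathcal Y}(z_u,\mathcal Y_{\mathcal V}).\tag{4.4}$$

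*Suppose in addition that $EB=B$, $E\mathcal V\subset\mathcal V$ and $(C^T,0)\in\mathcal V$. Then (4.4) holds with the distance measured in $\mathcal L$.*

*Proof.* The proof of Theorem 4.1 and the equivalence of norms on $\mathcal V$ show that $\hat z\in\mathcal Y$. Let $v$ be the orthogonal projection of $z=z_u$ onto $\mathcal Y_{\mathcal V}$, and put $e=v-\hat z$. Since $e(t)\in\mathcal V$, equations (2.3) and (4.2) give

$$\langle\Lambda_{\hat z,v}e,e\rangle=\langle\mathcal F(v)-\mathcal F(\hat z),e\rangle=\langle\mathcal F(v)-\mathcal F(z),e\rangle .$$

We have $\|v\|_{\mathcal Y}\le\|z\|_{\mathcal Y}\le c$, and hence $\|\mathcal F(v)-\mathcal F(z)\|_{\mathcal L}\le c\|v-z\|_{\mathcal Y}$. Lemma 4.2(a) bounds $\sup|e_x|$ by $c\|v-z\|_{\mathcal Y}$. The same bound holds for $\sup|x-v_x|$, and (4.4) follows.

Under the additional assumptions, let $v(t)$ instead be the orthogonal projection of $z(t)$ onto $\mathcal V$ in the Hilbert space $\mathcal Z$. Then $v_x$ is the Euclidean projection of $x$ onto $E\mathcal V$. Hence $Cv_x=y$ and $\langle E(\dot v-\dot z),e\rangle=0$. Lemma 4.2(a) now applies with

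$$\chi=(A+J(x))(z-v)+J(x-v_x)v .$$

Because $B$ has no algebraic part, (D3) gives $\sup\|v\|\le\sup\|z\|\le c$. Thus $\|\chi\|_{\mathcal L}\le c\|z-v\|_{\mathcal L}$, and $y-\hat y=Ce_x$ is bounded as claimed. ∎

With $\mu=0$ and $T=\infty$, estimate (4.4) is uniform in time.

## 5 Multi-Moment Matching for All Regular Transfer Functions

### 5.1 The Krylov spaces

For $\sigma>0$ and integers $K,m\ge1$, define

$$\mathcal V_{K,m}=\operatorname{span}\big\{\partial^\beta Z_k(\sigma,2\sigma,\dots,k\sigma):1\le k\le K,\ |\beta|\le Km\big\}.$$

Counting multi-indices gives $\dim\mathcal V_{K,m}\le\binom{Km+K+1}{K}\le(3m+6)^K$. The matching property follows by the usual induction, which we include for completeness.

**Lemma 5.1.** *If $\mathcal V\supset\mathcal V_{K,m}$, the reduced model matches the first $K$ regular transfer functions at $(\sigma,\dots,k\sigma)$, with all derivatives of total order at most $Km$. It therefore matches the first $K$ symmetric transfer functions at $(\sigma,\dots,\sigma)$ to the same order.*

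*Proof.* Let $\hat Z_k$ be the $\mathcal V$-valued functions (2.4) of the reduced model. Suppose that $\hat Z_j$ and $Z_j$ have the same Taylor polynomial of degree $Km$ for all $j<k$. At $(\sigma,\dots,k\sigma)$, the lower functions in (2.4) are evaluated at their own expansion points.

The Taylor polynomial of $Z_k$ takes values in $\mathcal V$. It thus solves the projected equation for $\hat Z_k$ up to terms of higher order. The projection of $k\sigma E-A$ is invertible by (D2), so this polynomial is also the Taylor polynomial of $\hat Z_k$. ∎

**Remark 1 (the computation is finite).** In the liftings of Section 3, $Z_k$ has $p_\alpha=0$ for $|\alpha|\ge k$ and $r_\alpha=0$ for $|\alpha|>k$. This follows by induction from (3.1), because each factor $a_{k(\alpha)}$ raises the Volterra level by at least one.

We may therefore delete all variables and equations with $|\alpha|>K$. The truncated system is itself a Galerkin projection. It is finite-dimensional and dissipative, and it has the same $Z_1,\dots,Z_K$. For a network of scalar elements it has $2K+O(1)$ algebraic variables per element.

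The method is summarised below.

> **Algorithm 1: Multi-moment matching with a dissipative lifting**
>
> **Input:** the system, its operating region, $\sigma>0$ and $K,m\in\mathbb N$.
>
> 1. Construct the lifting of Theorem 3.4 or Lemma 3.5, and truncate it at depth $K$.
> 2. Compute $\mathcal V_{K,m}$ from (2.4). This requires factorizing $k\sigma E-A$ for $k=1,\dots,K$.
> 3. Choose $\mathcal V\supset\mathcal V_{K,m}$. For networks, take $\mathcal V=E\mathcal V_{K,m}+(I-E)\mathcal V_{K,m}+\operatorname{span}\{(C^T,0)\}$.
> 4. Return the matrices (1.3) for a basis $U$ of $\mathcal V$.

Further expansion points, or the left Krylov vectors of Asif et al., may be added in step 3. Stability, Lemma 5.1 and Theorem 5.2 hold for every such enlargement.

### 5.2 Convergence

Let $T<\infty$ and $\sigma>\mu$. Let $\varepsilon_m(u)$ be the distance in $\mathcal L$ from $u$ to the functions $e^{\sigma t}p(t)$, where $p$ is a polynomial of degree at most $m$. Since the Laguerre functions are complete, $\varepsilon_m(u)\to0$ for every $u\in\mathcal L$.

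**Theorem 5.2.** *Let (2.1) be dissipative. There are $c$ and $\vartheta<1$, depending only on $\kappa$, $\mu T$ and $\rho$, with the following property. If $\|u\|_{\mathcal L}\le\rho$, if $su$ is admissible for all $s\in[0,1]$, and if $\mathcal V\supset\mathcal V_{K,m}$, then*

$$\operatorname{dist}_{\mathcal Y}(z_u,\mathcal Y_{\mathcal V})\le c\big(\vartheta^K+\varepsilon_m(u)\big).\tag{5.1}$$

*If $u=0$ for $t<0$, a bound of the same form holds for $\sup_{t<T}|y-\hat y|$.*

*In particular, in the setting of Theorem 3.4, let $u\in L^2(0,\infty)$ be such that the inputs $su$, $0\le s\le1$, keep the state in $\mathcal K$. Then for any $\sigma>0$, the outputs $\hat y$ converge to $y$ uniformly on $[0,\infty)$ as $K,m\to\infty$.*

*Proof. Step 1: a holomorphic solution map.* Complexify all spaces. Let $v$ be admissible with $\|v\|_{\mathcal L}\le\rho$. For a complex input $w$, the equation $\mathcal F(z_v+e)=Bw$ reads

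$$e=\Lambda_{z_v,z_v}^{-1}\big(B(w-v)+J(e_x)e\big).$$

By Lemma 4.2(b), there are $r_0,\delta>0$, depending only on $\kappa$, $\mu T$ and $\rho$, such that the right-hand side is a contraction of the ball $\|e\|_{\mathcal Y}\le r_0$ whenever $\|w-v\|_{\mathcal L}<\delta$. The fixed point is holomorphic in $w$ and satisfies $\|e\|_{\mathcal Y}\le c\|w-v\|_{\mathcal L}$.

Suppose $w$ is also within $\delta$ of another such input $v'$. By (4.3), the solution constructed from $v'$ lies within $c\delta$ of $z_v$. After decreasing $\delta$, it lies in the ball of radius $r_0$, so the two solutions agree.

We obtain one holomorphic map $\mathcal S$, bounded by $c$, on the complex $\delta$-neighbourhood of the admissible inputs of norm at most $\rho$.

*Step 2: exponential polynomial inputs.* Let $u_m=e^{\sigma t}p(t)$ be the best approximation of $u$. Then $\|u_m\|_{\mathcal L}\le\rho$. For small $\zeta$, expand $\mathcal S(\zeta u_m)=\sum_{k\ge1}\zeta^kz_k$. The coefficients are the unique solutions in $\mathcal Y$ of

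$$E\dot z_1-Az_1=Bu_m,\qquad E\dot z_k-Az_k=\sum_{j=1}^{k-1}H(z_{k-j}\otimes z_j).$$

By (2.4), these equations are solved by

$$z_k(t)=p(\partial_{\omega_1})\cdots p(\partial_{\omega_k})\Big[e^{(\omega_1+\dots+\omega_k)t}G_k(\omega_1,\dots,\omega_k)\Big]_{\omega_1=\dots=\omega_k=\sigma}.$$

These functions belong to $\mathcal Y$ because $\sigma>\mu$ and $T<\infty$. They involve derivatives of $Z_k$ of total order at most $km$. Hence $z_k\in\mathcal Y_{\mathcal V}$ for $k\le K$.

*Step 3: continuation in the amplitude.* If $\varepsilon_m(u)\ge\delta/2$, then (5.1) follows from (4.3). Otherwise, let $\mathcal D\subset\mathbb C$ be the open $\delta/(2\rho)$-neighbourhood of $[0,1]$. For $\zeta\in\mathcal D$ and the nearest $s\in[0,1]$, we have $\|\zeta u_m-su\|_{\mathcal L}<\delta$.

Let $\mathcal P$ be the orthogonal projector onto $\mathcal Y_{\mathcal V}$. The function $\Gamma(\zeta)=(I-\mathcal P)\mathcal S(\zeta u_m)$ is then holomorphic and bounded by $c$ on $\mathcal D$. By Step 2, it has a zero of order at least $K+1$ at the origin.

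Let $\varkappa$ map $\mathcal D$ conformally onto the unit disc with $\varkappa(0)=0$, and put $\vartheta=|\varkappa(1)|<1$. The Schwarz lemma gives $\|\Gamma(1)\|_{\mathcal Y}\le c\vartheta^{K+1}$. Also $\|z_u-\mathcal S(u_m)\|_{\mathcal Y}\le c\,\varepsilon_m(u)$. This proves (5.1), and Theorem 4.3 gives the output bound.

For the last assertion, take $\mu=0$. By (4.1), both $y(t)$ and $\hat y(t)$ tend to zero as $t\to\infty$, uniformly in $\mathcal V$. So convergence on every finite interval implies uniform convergence on $[0,\infty)$. ∎

The Volterra series was used only near $\zeta=0$. It may diverge at $\zeta=1$.

### 5.3 A bound independent of the input and the network size

**Theorem 5.3.** *Consider a passive network (3.2), and let $\rho,T,\sigma>0$ be arbitrary finite numbers. For a suitable $R$, Algorithm 1 produces globally input-to-state stable quadratic models of order at most $2(3m+6)^K+1$ such that*

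$$\sup_{\|u\|_{L^2(0,T)}\le\rho}\ \sup_{0\le t\le T}|y(t)-\hat y(t)|\le c\big(\vartheta^K+m^{-1/2}\big).$$

*Here $R$, $c$ and $\vartheta<1$ depend only on $\rho$, $T$, $\sigma$ and the data of the network, and not on $n$. If $C=B_0^T$, the models are passive. In particular, accuracy $\epsilon$ is reached with order $\exp(O(\log^2(1/\epsilon)))$, independently of $n$.*

*Proof.* Take $\mu=\sigma/2$. In this proof, $c$ may depend on all the quantities listed in the theorem.

*Step 1: admissibility.* Let $u\in\mathcal L$ vanish near $-\infty$, with $\|u\|_{\mathcal L}\le\rho$. The passivity of the elements gives

$$|x(t)|\le|B_0|\,\|u\|_{L^1}\le|B_0|\rho\,e^{\mu T}\sigma^{-1/2}.$$

Choose $R>0$ at least $2\|D\|$ times this bound, and apply Lemma 3.5. Then all these inputs are admissible. By truncation and (4.3), so is every $u$ with $\|u\|_{\mathcal L}\le\rho$.

*Step 2: weak approximation of the input.* Let $u$ be supported in $[0,T]$ with $\|u\|_{L^2}\le\rho$. Put $\tau=T-t$. Expand $e^{-\mu t}u=\sum_j\upsilon_jl_j$ in the orthonormal Laguerre functions $l_j(\tau)=\sqrt\sigma\,e^{-\sigma\tau/2}L_j(\sigma\tau)$.

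We have $sL_j^{(1)}(s)=(j+1)(L_j(s)-L_{j+1}(s))$, and the $L_j^{(1)}$ are orthogonal with squared norm $j+1$ for the weight $se^{-s}$. Bessel's inequality therefore gives

$$\sum_j(j+1)|\upsilon_j-\upsilon_{j+1}|^2\le\sigma\int\tau\,|e^{-\mu t}u|^2\,d\tau\le\sigma T\rho^2.\tag{5.2}$$

Define $u_m$ by $e^{-\mu t}u_m=\sum_{j<m}(1-j/m)\upsilon_jl_j$. Then $\|u_m\|_{\mathcal L}\le\rho$ and $\varepsilon_m(u_m)=0$. The function $e^{-\mu t}(u-u_m)$ has the coefficients $b_j=\min(j/m,1)\upsilon_j$.

Let $W(t)=\int_{-\infty}^t(u-u_m)$. The map from $e^{-\mu t}(u-u_m)$ to $e^{-\mu t}W$ is the adjoint of convolution with $e^{-\sigma\tau/2}$, and this convolution sends $l_j$ to $(l_j-l_{j+1})/\sigma$. So $e^{-\mu t}W$ has the coefficients $(b_j-b_{j+1})/\sigma$. By (5.2),

$$\sigma^2\|W\|_{\mathcal L}^2\le\frac{2\sigma T\rho^2}{m}+\frac{2\rho^2}{m^2}.$$

*Step 3: the error.* Since $EB=B$, identity (4.2) gives

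$$\Lambda_{z_u,z_{u_m}}\big(z_u-z_{u_m}-BW\big)=W\big[(A+J(x_u))B+J(B_0)z_{u_m}\big].$$

The bracket is bounded by $c$ uniformly in time, as in the proof of Theorem 4.3. Lemma 4.2(b) yields

$$\|z_u-z_{u_m}\|_{\mathcal L}\le c\|W\|_{\mathcal L}\le c\,m^{-1/2}.$$

By (5.1), $z_{u_m}$ lies within $c\vartheta^K$ of $\mathcal Y_{\mathcal V}$. The space in step 3 of Algorithm 1 satisfies the additional assumptions of Theorem 4.3, which gives the error bound. Stability and passivity follow from Theorem 4.1. For the order estimate, take $m\asymp\epsilon^{-2}$ and $K\asymp\log(1/\epsilon)$. ∎

## 6 Benchmark Examples

We apply the construction to two of the models used by Asif et al. (2019). No simulations are reported.

### 6.1 Nonlinear RC circuit

The ladder has the form (3.2) with $A_0=0$ and $B_0=C^T=e_1$. The matrix $D$ maps the node voltages to the branch voltages $v_1,\,v_1-v_2,\,\dots,\,v_{n-1}-v_n$. It is invertible, and $\|D\|\le2$. Each diode has the conductance $M(v)=(e^{40v}-1)/v$, which is entire and positive. Theorem 5.3 therefore applies for every input energy. The reduced models are passive, and their error bound does not depend on the length of the ladder.

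For the usual test amplitudes, the lifting is explicit. With $a=32v$,

$$M=40+\Delta(a),\qquad\Delta(a)=40\sum_{j\ge1}\frac{(5a/4)^j}{(j+1)!},\qquad\|\Delta\|_{\mathcal W}\approx39.7<40 .$$

Thus Lemma 3.1 alone suffices, and each diode is replaced by the chain (3.1) with $d=q=1$.

Suppose the input takes values in $[0,1]$ or in $[-\frac12,\frac12]$. The maximum principle then bounds all branch voltages by $(\log3)/40<0.9/32$. So the lifting with $a_0=0.9$ is exact for all such inputs, and Theorem 5.2 applies on every finite interval. Matching $K$ transfer functions uses $2K$ algebraic variables per diode.

**Remark 2.** Infinitely many variables cannot be avoided here. For a finite system (1.2) with invertible $A$, the equilibrium output is an algebraic function of a small constant input. Its Taylor coefficients are the symmetric transfer functions at zero. For the ladder, this function is $\frac1{40}\log(1+u)$, which is transcendental.

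### 6.2 FitzHugh–Nagumo system

This model has a constant source and a limit cycle, so Theorems 3.4 and 5.2 do not apply. The stability mechanism still works, with one algebraic variable per grid point.

Put $b=0.55$ and $b'=1.2025$. With $\eta=(v-b)v-b'$, the nonlinearity becomes

$$v(v-0.1)(1-v)=-v-(v-b)\eta+bb' .$$

In the notation of Asif et al., the equations are

$$\begin{aligned}\epsilon v_t&=\epsilon^2v_{xx}-v-(v-b)\eta-w+(g+bb'),\\ h^{-1}w_t&=v-\gamma h^{-1}w+h^{-1}g,\\ 0&=-\eta+(v-b)v-b' .\end{aligned}$$

Discretize $v_{xx}$ by a symmetric negative semidefinite matrix. Treat the constants and the boundary stimulus as two inputs. The linear part then has negative definite symmetric part, and the quadratic terms $(-v\eta,0,v^2)$ satisfy (D1).

The proof of Theorem 4.1 applies with the energy $\epsilon|v|^2+h^{-1}|w|^2$. Hence every Galerkin projection, of any order, has bounded $v$ and $w$ for every bounded stimulus. This lifting has three variables per grid point, as does the usual one.

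## 7 Conclusion

On compact subsets of the domain of attraction, every analytic system covered by Theorem 3.4 has an exact quadratic descriptor lifting whose Galerkin projections are all globally stable. On this lifting, multi-moment matching converges under the admissibility assumption of Theorem 5.2, with no smallness condition on the input. For passive networks, the error bound on finite intervals is uniform in inputs of prescribed energy and in the size of the network.

Three limitations remain. The general lifting uses a converse Lyapunov function and Oka's theorem, and its constants depend on the system. Independence of $n$ is proved only for networks. For inputs of infinite energy, stability holds for all time, but convergence is proved only on finite intervals. Finally, the order bound of Theorem 5.3 is not claimed to be optimal, and a better choice of expansion points may improve it.
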